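\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normone}[1]{\|#1\|_{(1)}}
\newcommand{\normtwo}[1]{\|#1\|_{(2)}}

\title{Sample Amplification up to Relabeling:\\ $\Theta(n^{5/6})$ Extra Samples with No Bound on the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ draws from an unknown discrete distribution $D$, how large a dataset can one produce that passes for independent draws from $D$? Axelrod, Garg, Sharan and Valiant showed that for support size $k$ the answer is $n+\Theta(n/\sqrt k)$. With no bound on the support, not even one sample can be added. We determine how far their result can be improved when the verifier, who knows $D$ and is computationally unbounded, ignores the names of the symbols. The answer becomes
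\[
n+\Theta\big(n/\sqrt k+n^{5/6}\big),
\]
with no logarithmic factors. A single procedure adds $\Omega(n^{5/6})$ samples for \emph{every} discrete distribution, while matching in total variation the joint law of the numbers of symbols seen once, twice, and so on. Hence any label-invariant algorithm that uses $n+o(n^{5/6})$ samples can be simulated from $n$ samples. The procedure is a Markov chain driven by locally smoothed Good--Turing estimates. The matching lower bound holds for all procedures, and already for distributions on $n^{1/3}$ symbols.
\end{abstract}

\section{Labels, Profiles, and Sample Amplification}

A sample from a discrete distribution contains some number of symbols seen once, some number seen twice, and so on. Can one produce the corresponding numbers for a larger sample, so faithfully that no test can tell them from real ones? Does the answer depend on how many symbols the distribution has?

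These are questions about \emph{sample amplification}, which was introduced by Axelrod, Garg, Sharan and Valiant~\cite{AGSV}. An amplifier turns $n$ independent draws from an unknown $D$ into $m>n$ points, which must look like independent draws to a verifier who knows $D$. For distributions on at most $k$ symbols, those authors prove that $m-n=\Theta(n/\sqrt k)$ is optimal. The verifier in their lower bound makes two checks. It counts the distinct symbols, which forces the amplifier to invent new ones. It then looks each symbol up in the support of $D$, which exposes the inventions.

Only the second check involves the names of the symbols, and many uses of a sample never refer to those names. Estimating entropy or support size, testing uniformity, and predicting the number of new species are examples. The open directions in~\cite{AGSV} ask what an amplifier gains from a weaker verifier, and what it gains from Good--Turing estimation. Against verifiers that ignore names, these two questions have a common answer. Good--Turing estimation, suitably smoothed, removes the dependence on the support size for all $k\ge n^{1/3}$, and no procedure does better by more than a constant factor.

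\subsection{Formal Problem Definition}

All distributions are on the domain $\mathbb N$. Let $\mathcal C_k$ be the class of those with support size at most $k$, and let $\mathcal C_\infty$ be the class of all of them. The \emph{profile} (or fingerprint) of a finite sequence $Z$ is $\Phi(Z)=(\Phi_1,\Phi_2,\dots)$, where $\Phi_x$ is the number of symbols that occur exactly $x$ times. The \emph{size} of a profile is $\sum_x x\Phi_x$. We write $X_n$ for $n$ independent draws from $D$.

\begin{definition}\label{def}
An $(n,m)$ \emph{profile amplifier with error $\epsilon$} for a class $\mathcal C$ is a randomized map $f:\mathbb N^n\to\mathbb N^m$ such that, for every $D\in\mathcal C$,
\[
D_{TV}\big(\Phi(f(X_n)),\,\Phi(X_m)\big)\le\epsilon .
\]
We write $r^*(n,k)$ for the supremum of those $r$ for which $\mathcal C_k$ has an $(n,n+r)$ profile amplifier with error $1/3$.
\end{definition}

Deleting $\Phi$ from the display gives the definition in~\cite{AGSV}. In terms of verifiers, call a test \emph{label-invariant} if its behavior is unchanged when a permutation of the domain is applied to its input. Such a test sees only which positions hold equal symbols. If the amplifier shuffles its output, this pattern is uniformly distributed given the profile, just as it is for real data. So Definition~\ref{def} asks exactly that no label-invariant test have advantage more than $\epsilon$, even a test designed with full knowledge of $D$.

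\begin{example}
Let $D$ be uniform on $k$ unknown symbols. If $n\ll\sqrt k$, a real sample has no repeats, and ordinary amplification is impossible because the amplifier cannot name another element of the support. A profile amplifier simply appends unused symbols.

If instead $k=n$, then $r\le n$ more real draws would reveal $\Theta(r)$ new symbols and repeat $\Theta(r)$ old ones, while the number of distinct symbols fluctuates by only $\Theta(\sqrt n)$. Once $r\gg\sqrt n$, appending unused symbols fails, and so does resampling from the empirical distribution. To go further, the amplifier must infer from the data how many symbols of each count to repeat, and it must reproduce the joint fluctuations of the profile as well as its mean.
\end{example}

\subsection{Summary of Results}

The first result is an amplifier that needs no assumption on the distribution.

\begin{theorem}\label{thm:upper}
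There is an absolute constant $C$ such that, for all $n,r\ge1$, Algorithm~1 is an $(n,n+r)$ profile amplifier for $\mathcal C_\infty$ with error at most
\[
C\,\frac{r+\sqrt{n\log n}}{n^{5/6}} .
\]
\end{theorem}

In particular, take any label-invariant estimator or test that expects $n+o(n^{5/6})$ samples. Feeding it amplified data changes the law of its output by $o(1)$ in total variation, uniformly over $D$. By taking limits and mixtures, Theorem~\ref{thm:upper} also applies to every exchangeable random partition of $\mathbb N$, since these are mixtures of Kingman's paintbox partitions~\cite{Kingman}.

The second result shows that no further improvement is possible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all sufficiently large $n$ and $k$ (including $k=\infty$) and all $r\ge C(n/\sqrt k+n^{5/6})$, the class $\mathcal C_k$ has no $(n,n+r)$ profile amplifier with error $3/4$.
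\end{theorem}

By~\cite[Theorem 1]{AGSV}, for large $k$ the class $\mathcal C_k$ has an ordinary amplifier with error $1/3$ that adds $\lfloor cn/\sqrt k\rfloor$ samples, where $c>0$ is a constant. Every ordinary amplifier is a profile amplifier. Hence, for all sufficiently large $n$ and $k$,
\[
r^*(n,k)=\Theta\Big(\frac{n}{\sqrt{k}}+n^{5/6}\Big).
\]
For $k\le n^{1/3}$, the lower bound of~\cite{AGSV} therefore survives against a verifier with no access to labels. For $k\gg n^{1/3}$, access to labels is essential to it. At $k=n$, for instance, the optimal number of extra samples rises from $\Theta(\sqrt n)$ to $\Theta(n^{5/6})$, and for $k\gg n^2$ it rises from zero to $\Theta(n^{5/6})$.

\subsection{Open Directions}

\paragraph{Small Errors and Practical Constants.}
The term $\sqrt{n\log n}$ in Theorem~\ref{thm:upper} comes from passing to a Poisson sample size. It does not affect $r^*$, but we do not know whether one sample can be added with error $O(n^{-5/6})$. The constants in our proof are also far too large for practical use.

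\paragraph{Several Samples.}
Closeness testing and divergence estimation depend on the joint profile of two samples, and the argument below uses the fact that counts are one-dimensional.
\begin{quote}\emph{How far can the joint profile of samples from several unknown distributions be amplified, with no bound on their supports?}\end{quote}

\subsection{Related Work}

Axelrod, Garg, Han, Sharan and Valiant~\cite{AGHSV} recast amplification as a comparison of statistical experiments, and obtain optimal rates for many exponential families and product models. Feldman, Kale, Majid and Talwar~\cite{FKMT} show that duplicating one sample and shuffling has error at most $\sqrt k/n$, and apply this to data-dependent estimation. These works concern labeled outputs, for which the dependence on $k$ is unavoidable. We know of no earlier determination of the rate in Definition~\ref{def}.

A large literature extrapolates particular features of a profile. It begins with Good and Toulmin~\cite{GT}, and includes prediction of the number of unseen species at sample sizes of order $n\log n$~\cite{OSW,VV} and ``data amplification'' for property estimation~\cite{HOSW,HO}. Those results control the error of a numerical estimate. That error may greatly exceed the natural fluctuations of the larger sample, so they do not give closeness in total variation. Theorem~\ref{thm:lower} shows that the law of the profile cannot be extrapolated even by a constant factor.

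The closest work technically is on competitive distribution estimation. Orlitsky and Suresh~\cite{OS} and Han, Niles-Weed, Shen and Wu~\cite{HNSW} show that the optimal Kullback--Leibler regret against an oracle knowing $D$ up to relabeling is $\min\{k/n,n^{-2/3}\}$, up to factors polylogarithmic in $nk$. One could draw new symbols from such an estimator and add up the regrets, but this accounting stops near $r=n^{2/3}$. Reaching $n^{5/6}$ requires using the fact that the verifier does not know which points were added.

We borrow several ideas. Our rates are versions of the Good--Turing and Robbins formula~\cite{Good,Robbins}. Smoothing the profile before applying it was proposed by Good and analyzed in~\cite{AJOS}. The quadratic grid of counts and the effective dimension $n^{1/3}$ come from work on the redundancy of profiles~\cite{ADO,ADJOS}, and also underlie~\cite{OS,HNSW}. The cancellation of first-order terms after a random permutation is central to the analysis of permutation mixtures by Han and Niles-Weed~\cite{HN}; see also~\cite{LH}. Lemma~\ref{lem:swap} is an exact identity in that spirit. Finally, the test in our lower bound is the usual strong-converse test from channel coding (see e.g.~\cite{PPV}), and comparing a gap of order $\delta d$ with fluctuations of order $\sqrt d$ follows~\cite{AGSV,AGHSV}.

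\section{Algorithm and Proof Overview}\label{sec:alg}

\paragraph{Intuition for the Exponent.}
A symbol with expected count $j^2$ has a count that fluctuates by about $j$. So the natural resolution for counts is given by windows around the perfect squares. A sample of size $n$ occupies $O(n^{1/3})$ such windows, because $\sum_{j\le d}j^2$ is of order $d^3$. In the Gaussian model of~\cite{AGSV}, $d$ unknown parameters permit $n/\sqrt d$ extra samples. If each occupied window behaves like one parameter, this suggests $n/\sqrt{n^{1/3}}=n^{5/6}$. The difficulty is that a window may hold very many symbols, each with its own unknown probability.

\paragraph{The Algorithm.}
The amplifier runs a continuous-time Markov chain on profiles. Let $e_x$ be the $x$-th unit vector, with $e_0=0$. A \emph{jump at $x$} replaces $\Phi$ by $\Phi+e_{x+1}-e_x$. It repeats a symbol seen $x$ times or, when $x=0$, adds a new symbol. The Good--Turing rule would make this jump at rate $(x+1)\Phi_{x+1}$. We use that rule for bounded $x$, and a smoothed version for larger $x$.

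For an integer $j\ge16$, define the window
\[
I_j=\{(j-1)^2,\dots,(j+1)^2\},\qquad \ell_j=|I_j|=4j+1 .
\]
Let $\omega_j$ be the piecewise linear tent function that equals $1$ at $j^2$ and vanishes at and beyond the endpoints of $I_j$. Fix a large absolute constant $j_0\ge16$, chosen in Section~\ref{sec:sum}, and put $\omega_0=1-\sum_{j\ge j_0}\omega_j$. Then $0\le\omega_0\le1$, and $\omega_0(x)=0$ for $x\ge j_0^2$.

Suppose that $I_j$ holds $\kappa=\sum_{x\in I_j}\Phi_x\ge1$ symbols, and set $B=\lceil\kappa^{1/200}\rceil$. Give functions on $I_j$ the Euclidean norm $\norm{g}^2=\ell_j^{-1}\sum_{x\in I_j}g(x)^2$. Let $V$ be the space of restrictions to $I_j$ of real polynomials of degree at most $B$, and let
\[
\mathcal G=\{g\in V:\ \norm g\le B,\ \ g(x)\ge1/B\text{ for all }x\in I_j\}.
\]
This set is closed and convex, and it contains the constant $1$. For $x\in I_j$ with $\Phi_x>0$, let $\hat g_{j,x}$ be the point of $\mathcal G$ nearest to the restriction of $(\ell_j/\kappa)(\Phi-e_x)$ to $I_j$. It is a least-squares fit to the profile with one symbol of count $x$ left out. The rate of a jump at $x$ is
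\begin{equation}\label{eq:rates}
R_x(\Phi)=(x+1)\Bigg[\omega_0(x)\,\Phi_{x+1}+\sum_{j\ge j_0:\ \omega_j(x)>0}\omega_j(x)\,\Phi_x\,\frac{\hat g_{j,x}(x+1)}{\hat g_{j,x}(x)}\Bigg]
\end{equation}
if $x=0$ or $\Phi_x>0$, and it is zero otherwise.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Profile Amplification for Arbitrary Discrete Distributions}

\smallskip
\textbf{Input:} $n$ samples and a target size $m=n+r$. To \emph{abort} means to return an arbitrary sequence of length $m$.
\begin{enumerate}
\item Set $t_0=n-3\sqrt{n\log n}$ and $t_1=m+3\sqrt{n\log n}$. Abort if $t_0<1$.
\item Draw $n_0\sim\Poi(t_0)$, and abort if $n_0>n$. Compute the profile of the first $n_0$ samples.
\item Starting from this profile, run the chain with rates \eqref{eq:rates} for time $\log(t_1/t_0)$. Abort if the size ever exceeds $4n$.
\item Abort if the final size is less than $m$. Otherwise form any multiset with the final profile, and return $m$ of its elements, drawn uniformly without replacement.
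\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Upper Bound.}
We compare one instant of the chain with one instant in the growth of a real sample. Summation by parts writes the difference of their effects on a test function $F$ as $\E[FW]$, for a random variable $W$ that we call a score. It suffices to find a score with standard deviation $O(n^{1/6})$. The tent functions split the score into one term per window, and terms from disjoint windows are orthogonal.

The natural score for a window with $\kappa$ symbols can have variance of order $\kappa$, because the chain assigns the wrong rate to each individual symbol. A verifier with labels can exploit this. Up to estimation error, however, the mistakes cancel among symbols with the same count. When $F$ is symmetric, this cancellation lets us replace the sum of $\kappa$ individual terms by $1/\kappa$ times a sum of orthogonal terms over pairs, whose variance does not grow with $\kappa$. Including estimation error, a typical window costs $O(\kappa^{1/4})$. Crowded windows use up many samples, so these costs sum to $O(n^{1/3})$.

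\paragraph{Lower Bound.}
We place $d\approx\min\{k,n^{1/3}\}$ expected counts a large constant number of standard deviations apart, and perturb each at random. After a square-root transformation this is a Gaussian location model whose coordinates have been shuffled. With constant spacing, a constant fraction of neighboring coordinates change order, so lower bounds for product models do not apply directly. We work instead with the information density between the parameters and the shuffled data. A $(1+\delta)$-fold increase in the sample size raises its mean by $\Omega(\delta d)$, while its standard deviation is $O(\sqrt d)$. An amplifier cannot create information, which forces $\delta=O(1/\sqrt d)$.

\section{Proofs: Upper Bound}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\Delta g(x)=g(x+1)-g(x)$. For a function $F$ on profiles, let $\nabla_xF(\Phi)=F(\Phi+e_{x+1}-e_x)-F(\Phi)$, with the convention that this is zero if $x\ge1$ and $\Phi_x=0$. The chain has generator $\mathcal LF=\sum_xR_x\nabla_xF$. Theorem~\ref{thm:upper} follows from the next estimate.

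\begin{proposition}\label{prop:gen}
Let $\lambda_1,\dots,\lambda_k>0$ have sum $t\ge1$. Let $N_i\sim\Poi(\lambda_i)$ be independent counts, and let $\Phi$ be their profile. For every $F$ with $|F|\le1$,
\begin{equation}\label{eq:gen}
\Big|\E\Big[\sum_i\lambda_i\nabla_{N_i}F(\Phi)-\mathcal LF(\Phi)\Big]\Big|\le Ct^{1/6}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $n$ is large and $r\le n$, since otherwise the bound exceeds $1$. We may also assume that $D=(p_i)$ has finite support, since the algorithm does not depend on $D$ and every $D$ is a total variation limit of such distributions.

Let $P_t$ be the law of the profile of $\Poi(t)$ draws from $D$. The counts are then independent, with $N_i\sim\Poi(tp_i)$. Differentiating their probabilities gives, for bounded $F$,
\[
t\frac{d}{dt}\E_{P_t}F=\E\sum_i tp_i\,\nabla_{N_i}F(\Phi).
\]
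Let $(T_u)$ be the semigroup of the chain, killed if it makes infinitely many jumps. Put $s=\log(t_1/t_0)$ and $F_u=T_{s-u}F$, where $|F|\le1$. Then $|F_u|\le1$, and the backward equation gives $\partial_uF_u=-\mathcal LF_u$. So the derivative of $u\mapsto\E_{P_{t_0e^u}}F_u$ is the expectation in \eqref{eq:gen}, with $F_u$ in place of $F$ and $t=t_0e^u$. Termwise differentiation is justified because the total jump rate is bounded by a polynomial in the size of the profile, and the size is Poisson. Integrating over $[0,s]$,
\[
\big|\E_{P_{t_1}}F-\E_{P_{t_0}}T_sF\big|\le Cs\,t_1^{1/6}\le C\,\frac{r+\sqrt{n\log n}}{n^{5/6}} .
\]
Taking $F=1$ bounds the probability of killing. Hence the chain started from $P_{t_0}$ ends within this total variation distance of $P_{t_1}$.

By Poisson tail bounds, the events $\Poi(t_0)>n$ and $\Poi(t_1)\notin[m,4n]$ have probability $O(1/n)$. Outside the first, Step 2 agrees with an exact draw from $P_{t_0}$. Outside the second, subsampling a draw from $P_{t_1}$ gives exactly the law of $\Phi(X_m)$. The triangle inequality completes the proof.
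\end{proof}

It remains to prove Proposition~\ref{prop:gen}. Inserting $1=\omega_0+\sum_{j\ge j_0}\omega_j$ writes the expectation in \eqref{eq:gen} as $\mathcal E_0+\sum_{j\ge j_0}\mathcal E_j$, where
\begin{align*}
\mathcal E_0&=\sum_{x<j_0^2}\omega_0(x)\,\E\Big[\Big(\sum_{i:N_i=x}\lambda_i-(x+1)\Phi_{x+1}\Big)\nabla_xF(\Phi)\Big],\\
\mathcal E_j&=\E\sum_{i:\ \omega_j(N_i)>0}\omega_j(N_i)\Big(\lambda_i-(N_i+1)\frac{\hat g_{j,N_i}(N_i+1)}{\hat g_{j,N_i}(N_i)}\Big)\nabla_{N_i}F(\Phi).
\end{align*}

\subsection{Small Counts}

\begin{lemma}\label{lem:small}
In the setting of Proposition~\ref{prop:gen}, for every integer $x\ge0$,
\[
\Big|\E\Big[\Big(\sum_{i:N_i=x}\lambda_i-(x+1)\Phi_{x+1}\Big)\nabla_xF(\Phi)\Big]\Big|\le C(2^x+\log t).
\]
\end{lemma}

\begin{proof}
We first recall a standard smoothness bound. Let $P$ be the mass function on $\mathbb Z$ of a sum of independent Bernoulli variables with total variance $\sigma^2$. Its characteristic function has modulus at most $e^{-\sigma^2(1-\cos u)}$, so $\max P\le C/\sigma$. Since $P$ is log-concave, $\norm{\Delta P}_1=2\max P\le C/\sigma$. If $\sigma^2\ge1$, split the variables into two groups, each of variance at least $\sigma^2/4$, and use $\Delta^2(P_1*P_2)=\Delta P_1*\Delta P_2$. Together with the trivial bound for $\sigma^2<1$, this gives
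\begin{equation}\label{eq:smooth}
\norm{\Delta^2P}_1\le C/(1+\sigma^2).
\end{equation}

Now condition on the set $A=\{i:N_i\in\{x,x+1\}\}$ and on all counts outside $A$. Then $S=\Phi_{x+1}$ is a sum of independent Bernoulli variables, indexed by $i\in A$, with means $b_i=\lambda_i/(\lambda_i+x+1)$. Let $\sigma^2$ be its variance, and let $S_i$ be the sum without the $i$-th variable.

There is a function $G$ with $|G|\le1$ such that $F(\Phi)=G(S)$ and $\nabla_xF(\Phi)=\Delta G(S)$. Indeed, for $x=0$ we evaluate $F$ at the profile with the given number of singletons, and for $x\ge1$ we extend $G$ by $G(|A|+1)=G(|A|)$. Since $\lambda_i(1-b_i)=(x+1)b_i$, the conditional expectation in question is
\[
\sum_{i\in A}\lambda_i(1-b_i)\,\E\Delta G(S_i)-(x+1)\sum_{i\in A}b_i\,\E\Delta G(S_i+1)
=-(x+1)\sum_{i\in A}b_i\,\E\Delta^2G(S_i).
\]
We have $\Var S_i\ge\sigma^2-1/4$ and $(x+1)b_i=(x+1+\lambda_i)\,b_i(1-b_i)$. By \eqref{eq:smooth}, the absolute value of the display is at most $C(x+1+\max_{i\in A}\lambda_i)$, where an empty maximum is zero.

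If $\lambda_i>2\log t$, then $\Pr[N_i\le x+1]\le2^{x+1}\E2^{-N_i}=2^{x+1}e^{-\lambda_i/2}\le2^{x+1}/t$. Therefore $\E\max_{i\in A}\lambda_i\le2\log t+2^{x+1}$.
\end{proof}

\subsection{Two Lemmas on Independent Variables}

The first lemma is the step that exploits symmetry within a window.

\begin{lemma}\label{lem:swap}
Let $N_1,\dots,N_\kappa$ be independent, with positive mass functions $q_i$ on a finite set, and suppose $q_i\le\rho q_l$ for all $i,l$. Let $h_i$ be functions with
\[
|h_i|\le H,\qquad \E h_i(N_i)=0,\qquad \sum_iq_i(x)h_i(x)=0\ \text{ for every }x.
\]
Define
\[
U=\frac1\kappa\sum_{i\ne l}h_i(N_i)\Big(1-\frac{q_i(N_l)}{q_l(N_l)}\Big),
\]
where the sum is over ordered pairs. Then $\E U=0$ and $\E U^2\le2H^2\rho^2$. Moreover, every symmetric function $G$ of $N=(N_1,\dots,N_\kappa)$ satisfies $\E[G(N)\sum_ih_i(N_i)]=\E[G(N)U]$.
\end{lemma}

\begin{proof}
For $i\ne l$, the quantity $\E[G\,h_i(N_i)\,q_i(N_l)/q_l(N_l)]$ is the integral of $G$ against a product of signed measures. Coordinate $i$ carries $q_ih_i$, coordinate $l$ carries $q_i$, and each remaining coordinate carries its own law. By symmetry of $G$ we may exchange the measures in coordinates $i$ and $l$. Now coordinate $l$ carries $q_ih_i$, and \emph{every} other coordinate carries its own law. Summing over $i\ne l$ with $l$ fixed puts $\sum_{i\ne l}q_ih_i=-q_lh_l$ in coordinate $l$, so this sum equals $-\E[G\,h_l(N_l)]$. Hence
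\[
\E[GU]=\frac{\kappa-1}{\kappa}\sum_i\E[G\,h_i(N_i)]+\frac1\kappa\sum_l\E[G\,h_l(N_l)],
\]
which is the claimed identity.

Each summand in the definition of $U$ is bounded by $H\rho$, and has mean zero in either of its variables when the other is fixed. So the summand for $(i,l)$ is orthogonal to all other summands except the one for $(l,i)$. This gives both moment claims.
\end{proof}

The second lemma is a standard discrete analogue of the variance bound for Skorokhod integrals. Here $\E_l$ denotes averaging over the $l$-th variable alone.

\begin{lemma}\label{lem:var}
Let $Y_1,\dots,Y_\kappa$ be bounded functions of $\kappa$ independent variables, with $\E_iY_i=0$ for each $i$. Then
\[
\E\Big(\sum_iY_i\Big)^2\le\sum_i\E Y_i^2+\sum_{i\ne l}\E(Y_i-\E_lY_i)^2 .
\]
\end{lemma}

\begin{proof}
For $i\ne l$, the products $Y_l\,\E_lY_i$, $Y_i\,\E_iY_l$ and $(\E_lY_i)(\E_iY_l)$ all have mean zero. Hence $\E Y_iY_l=\E[(Y_i-\E_lY_i)(Y_l-\E_iY_l)]$. Apply $ab\le(a^2+b^2)/2$ and sum.
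\end{proof}

\subsection{A Single Window}

Fix $j\ge16$ and $\kappa\ge1$, and abbreviate $I=I_j$, $\ell=\ell_j$ and $\omega=\omega_j$. Let $B$, $V$ and $\mathcal G$ be as in Section~\ref{sec:alg}. No constant in this subsection depends on $j_0$. For a function $g$ on an interval of integers, put
\[
\normone g=\max|g|+j\max|\Delta g|,\qquad \normtwo g=\normone g+j^2\max|\Delta^2g|,
\]
where each maximum is over the points at which the expression is defined.

\begin{lemma}\label{lem:poly}
Every $g\in V$ satisfies $\max|g|\le CB\norm g$ and $\normtwo g\le CB^5\norm g$.
\end{lemma}

\begin{proof}
If $j\le B^2/2$, then $\max|g|\le\sqrt\ell\,\norm g\le CB\norm g$ and $\normtwo g\le Cj^2\max|g|$, which suffices.

Otherwise, let $M$ be the maximum of $|g|$ on the real interval spanned by $I$, which has length $4j$. Markov's inequality for polynomials gives $|g'|\le B^2M/(2j)$ and $|g''|\le B^4M/(4j^2)$ there. So $\normtwo g\le CB^4M$, and $|g|\ge M/2$ within distance $j/B^2>1/2$ of a maximizer. That neighborhood contains at least $j/(2B^2)$ points of $I$. Hence $\norm g^2\ge M^2/(40B^2)$.
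\end{proof}

\begin{lemma}\label{lem:window}
Let $N_1,\dots,N_\kappa$ be independent, where $N_i$ has the law $q_i$ of a $\Poi(\lambda_i)$ variable conditioned to lie in $I$. Let $\Theta=1+j\max_i|\log(\lambda_i/j^2)|$, and let $\hat g_i$ be the point of $\mathcal G$ nearest to $f_i=(\ell/\kappa)\sum_{l\ne i}\one_{\{N_l\}}$. Write $N^{+i}$ for $N$ with its $i$-th coordinate increased by one. There is a function $W$ of $N$ with
\[
\E W=0,\qquad \E W^2\le C\big(\kappa^{1/4}+e^{C_1\Theta}\big),
\]
where $C_1$ is an absolute constant, such that for every symmetric $G:I^\kappa\to\R$,
\begin{equation}\label{eq:window}
\E\sum_{i:\ \omega(N_i)>0}\omega(N_i)\Big(\lambda_i-(N_i+1)\frac{\hat g_i(N_i+1)}{\hat g_i(N_i)}\Big)\big(G(N^{+i})-G(N)\big)=\E[G(N)W].
\end{equation}
\end{lemma}

\begin{proof}
We divide the proof into four steps.

\medskip\noindent\textbf{Step 1: Summation by parts.}
For a positive function $g$ on $I$, let $v_g=j\Delta g/g$, defined on $I$ without its right endpoint. Then
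\[
j\Delta v_g(x)=\frac{j^2\Delta^2g(x)}{g(x+1)}-\frac{(j\Delta g(x))^2}{g(x)g(x+1)} .
\]
Consequently, if $g,\tilde g\ge1/\beta$ and $\normtwo g,\normtwo{\tilde g}\le\alpha$, where $\alpha,\beta\ge1$, then
\begin{equation}\label{eq:v}
\normone{v_g}\le C\alpha^2\beta^2,\qquad \normone{v_g-v_{\tilde g}}\le C\alpha^2\beta^3\normtwo{g-\tilde g}.
\end{equation}
By Lemma~\ref{lem:poly}, members of $\mathcal G$ satisfy these hypotheses with $\alpha=CB^6$ and $\beta=B$.

Let $c(x)=\omega(x)(x+1)/j$. This function vanishes at both endpoints of $I$, and satisfies $|c|\le Cj$ and $|\Delta c|\le C$. For $w$ defined on $I$ without its right endpoint, extend $cw$ by zero and set
\[
(\mathcal S_iw)(x)=\frac{x}{\lambda_i}(cw)(x-1)-(cw)(x),\qquad x\in I.
\]
Since $q_i(x-1)/q_i(x)=x/\lambda_i$ whenever both points lie in $I$,
\begin{equation}\label{eq:div}
q_i(x)(\mathcal S_iw)(x)=(q_icw)(x-1)-(q_icw)(x).
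\end{equation}
In particular, $\mathcal S_iw$ has mean zero under $q_i$.

Put $g_i=\ell q_i$, so that $\lambda_i=(x+1)g_i(x+1)/g_i(x)$. The coefficient of $G(N^{+i})-G(N)$ in \eqref{eq:window} is then $c\,(v_{g_i}-v_{\hat g_i})$ evaluated at $N_i$. The function $\hat g_i$ does not depend on $N_i$. Summing by parts in $N_i$ shows that \eqref{eq:window} holds with $W$ replaced by the mean-zero variable
\begin{equation}\label{eq:W0}
W^\circ=\sum_i\mathcal S_i(v_{g_i}-v_{\hat g_i})(N_i).
\end{equation}

\medskip\noindent\textbf{Step 2: Regularity of the laws.}
We claim that for $K=e^{C_0\Theta}\ge4$, with $C_0$ a large absolute constant, there are $g_i^\circ\in V$ such that
\begin{equation}\label{eq:reg}
g_i\ge2/K,\qquad \normtwo{g_i}\le K/2,\qquad \normtwo{g_i-g_i^\circ}\le K2^{-B},\qquad \max|\mathcal S_iw|\le K\normone w\ \text{ for all }w.
\end{equation}
On $I$ we have $|\log(x/\lambda_i)|\le C\Theta/j$, and so $|x/\lambda_i-1|\le e^{C\Theta}/j$. Together with the bounds on $c$, this gives the last claim.

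For the others, consider $\varphi(z)=\lambda_i^{z-j^2}\Gamma(j^2+1)/\Gamma(z+1)$ on the complex disc $|z-j^2|\le8j$. There $\operatorname{Re}z\ge j^2/2$, so Stirling's formula gives
\[
\Gamma'(z+1)/\Gamma(z+1)=\log z+O(1/|z|)=\log j^2+O(1/j).
\]
Thus $|\varphi'/\varphi|\le C\Theta/j$ on the disc, and $\varphi(j^2)=1$. The function $g_i$ is $\varphi$ divided by its average over $I$. It therefore extends analytically to the disc, with $e^{-C\Theta}\le|g_i|\le e^{C\Theta}$.

Let $g_i^\circ$ be its Taylor polynomial of degree $B$ at $j^2$. The remainder is at most $e^{C\Theta}2^{-B}$ on $|z-j^2|\le4j$. Since $I$ lies within $3j$ of $j^2$, Cauchy's estimates on discs of radius $j$ bound the first two derivatives of $g_i$ and of the remainder. This proves \eqref{eq:reg}. The first three bounds in \eqref{eq:reg} also hold for the averages $\bar g=\kappa^{-1}\sum_ig_i$ and $g^\circ=\kappa^{-1}\sum_ig_i^\circ$.

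If $K>B$, take $W=W^\circ$. Then $\kappa\le B^{200}\le K^{200}$, and \eqref{eq:v} and \eqref{eq:reg} give $|W|\le C\kappa K(K^4+B^{14})\le CK^{215}$. This proves the lemma in that case, with $C_1=430C_0$. From now on assume $K\le B$, and split \eqref{eq:W0} as
\[
W^\circ=\sum_ih_i(N_i)+\sum_iY_i,\qquad h_i=\mathcal S_i(v_{g_i}-v_{\bar g}),\qquad Y_i=\mathcal S_i(v_{\bar g}-v_{\hat g_i})(N_i).
\]

\medskip\noindent\textbf{Step 3: The cost of not knowing the individual probabilities.}
The functions $h_i$ are deterministic, have mean zero, and are bounded by $CK^5$. At every point,
\[
\sum_ig_i(v_{g_i}-v_{\bar g})=j\kappa\,\Delta\bar g-\kappa\,\bar g\,v_{\bar g}=0 .
\]
By \eqref{eq:div}, it follows that $\sum_iq_ih_i=0$. Also $q_i\le K^2q_l$. Lemma~\ref{lem:swap} therefore lets us replace $\sum_ih_i(N_i)$ by a mean-zero variable $U$ with $\E U^2\le CK^{14}\le CB^{14}$, without changing $\E[GW^\circ]$ for any symmetric $G$. We take $W=U+\sum_iY_i$.

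\medskip\noindent\textbf{Step 4: The cost of estimating the average law.}
Since $B\ge4$, we have $B2^{-B}\le1/B$, and \eqref{eq:reg} shows that $g^\circ\in\mathcal G$. Let $\Pi$ be the orthogonal projection onto $V$. Then $\hat g_i$ is also the point of $\mathcal G$ nearest to $\Pi f_i$, and the nearest-point map onto a closed convex set is $1$-Lipschitz.

The inner product of $\ell\one_{\{x\}}$ with $g$ is $g(x)$, so Lemma~\ref{lem:poly} gives $\norm{\Pi(\ell\one_{\{x\}})}\le CB$. Thus $\Pi f_i$ is a sum of $\kappa-1$ independent vectors, each of norm at most $CB/\kappa$. Its mean is $\Pi(\bar g-g_i/\kappa)$. This is within $B2^{-B}+B/\kappa\le CB/\kappa$ of $g^\circ$, where we used $\kappa\le B^{200}\le C2^B$. Hence
\[
\E\norm{\hat g_i-g^\circ}^2\le CB^2/\kappa,\qquad\text{and so}\qquad \E\normtwo{\hat g_i-\bar g}^2\le CB^{12}/\kappa .
\]
Likewise, changing one variable $N_l$ with $l\ne i$ moves $\hat g_i$ by at most $CB/\kappa$ in $\norm\cdot$, and so by at most $CB^6/\kappa$ in $\normtwo\cdot$.

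By \eqref{eq:v} and \eqref{eq:reg}, passing from $g$ to $\mathcal S_iv_g$ multiplies these $\normtwo\cdot$ distances by at most $CB^{16}$. Therefore
\[
\E Y_i^2\le CB^{44}/\kappa,\qquad |Y_i-\E_lY_i|\le CB^{22}/\kappa\quad(l\ne i).
\]
Since $\E_iY_i=0$, Lemma~\ref{lem:var} gives $\E(\sum_iY_i)^2\le CB^{44}$. Altogether $\E W^2\le CB^{44}\le C\kappa^{1/4}$.
\end{proof}

\subsection{Summing over Windows}\label{sec:sum}

The parameter $\Theta$ is large only if some count has landed far from its mean. The next lemma controls this.

\begin{lemma}\label{lem:moment}
For every $a>0$ there are $x_a\ge1$ and $C_a$ such that, for all $\lambda>0$ and $N\sim\Poi(\lambda)$,
\[
\E\Big[N\exp\big(a\sqrt N\,|\log(\lambda/N)|\big)\,\one\{N\ge x_a\}\Big]\le C_a\lambda .
\]
\end{lemma}

\begin{proof}
Take $x_a=9(a+2)^2$. For an integer $x\ge x_a$, put $u=\log(\lambda/x)$ and $y=\sqrt x\,|u|$. From $x!\ge\sqrt x(x/e)^x$ and $e^u-1-u\ge\min\{u^2,|u|\}/3$ we get
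\[
\Pr[N=x]\le x^{-1/2}e^{-x(e^u-1-u)}\le x^{-1/2}e^{-y\min\{y,\sqrt x\}/3}.
\]
Also $x=\lambda e^{-u}\le\lambda e^y$. Considering the cases $y\ge3(a+2)$ and $y<3(a+2)$ separately gives
\[
xe^{ay}\Pr[N=x]\le\lambda\,e^{3(a+2)^2}x^{-1/2}e^{-y}.
\]
If $x\in[\lambda/2,2\lambda]$ then $y\ge|x-\lambda|/(3\sqrt\lambda)$, and otherwise $y\ge\sqrt x\log2$. Over either range, the sum of $x^{-1/2}e^{-y}$ is at most an absolute constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
For $j\ge j_0$, let $A_j=\{i:N_i\in I_j\}$. Let $\mathcal F_j$ be the $\sigma$-field generated by $A_j$ and the counts $(N_i)_{i\notin A_j}$. Given $\mathcal F_j$, the counts $(N_i)_{i\in A_j}$ are distributed as in Lemma~\ref{lem:window}, and $F(\Phi)$ is a symmetric function of them. Moreover, $\hat g_{j,N_i}$ is the fit $\hat g_i$ of that lemma. Hence $\mathcal E_j=\E[F(\Phi)W_j]$, where $W_j$ depends only on $A_j$ and $(N_i)_{i\in A_j}$, and $\E[W_j\mid\mathcal F_j]=0$. We set $W_j=0$ if $A_j$ is empty.

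Let $\Theta_j$ be the parameter of Lemma~\ref{lem:window} for the symbols in $A_j$, and write $y_i=\sqrt{N_i}\,|\log(\lambda_i/N_i)|$. For $i\in A_j$ we have $j|\log(\lambda_i/j^2)|\le2y_i+C$. Set $a=8C_1$ and
\[
Z_j=\sum_{i\in A_j}e^{ay_i}.
\]
Then $|A_j|\le Z_j$, and $e^{C_1\Theta_j}\le CZ_j^{1/4}$ when $A_j$ is nonempty. So $\E W_j^2\le C\,\E Z_j^{1/4}$.

We now fix $j_0\ge16$ so that $(j_0-1)^2\ge x_a$. Each count lies in at most three windows, and $j^2\le2N_i$ for $i\in A_j$. By Lemma~\ref{lem:moment}, the variable $T=\sum_{j\ge j_0}j^2Z_j$ satisfies $\E T\le C\sum_i\lambda_i=Ct$.

Let $J=t^{1/3}$. For $j\le J$ we use H\"older's inequality. For $j>J$ we use $Z_j^{1/4}\le Z_j$, which holds because $Z_j$ is either zero or at least one. This gives
\[
\sum_{j\ge j_0}Z_j^{1/4}\le T^{1/4}\Big(\sum_{1\le j\le J}j^{-2/3}\Big)^{3/4}+\frac{T}{J^2}\le C(TJ)^{1/4}+\frac T{J^2}.
\]
Taking expectations, $\sum_j\E W_j^2\le Ct^{1/3}$.

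If $|j-j'|\ge3$, then $I_j$ and $I_{j'}$ are disjoint. So $W_{j'}$ is $\mathcal F_j$-measurable, and $\E W_jW_{j'}=0$. Splitting the indices by their residue modulo $3$,
\[
\Big|\sum_{j\ge j_0}\mathcal E_j\Big|\le\Big(\E\Big(\sum_jW_j\Big)^2\Big)^{1/2}\le\Big(3\sum_j\E W_j^2\Big)^{1/2}\le Ct^{1/6}.
\]
Finally, $j_0$ is an absolute constant, so Lemma~\ref{lem:small} gives $|\mathcal E_0|\le C(1+\log t)\le Ct^{1/6}$.
\end{proof}

\section{Proofs: Lower Bound}

We use the Gaussian Poincar\'e inequality, which states that $\Var G(\gamma)\le\E\norm{\nabla G(\gamma)}^2$ for a smooth function $G$ of a standard Gaussian vector $\gamma$. We also use the following two results. In this section $\norm\cdot$ is the usual Euclidean norm, $\nabla$ is the usual gradient, and $I(\cdot\,;\cdot)$ is mutual information in nats.

\begin{fact}[Guo, Shamai and Verd\'u~\cite{GSV}]\label{fact:immse}
Let $\eta$ be a random vector with finite second moment, let $\gamma$ be an independent standard Gaussian vector, and let $O_s=\sqrt s\,\eta+\gamma$. Then $\frac{d}{ds}I(\eta;O_s)=\frac12\E\norm{\eta-\E[\eta\mid O_s]}^2$.
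\end{fact}

\begin{fact}[Brown, Carter, Low and Zhang~\cite{BCLZ}]\label{fact:root}
Let $N\sim\Poi(\lambda)$ with $\lambda\ge1$, and let $U$ be independent and uniform on $[-1/2,1/2)$. The squared Hellinger distance between the law of $2\operatorname{sgn}(N+U)\sqrt{|N+U|}$ and $\mathcal N(2\sqrt\lambda,1)$ is at most $C/\lambda$.
\end{fact}

We call this randomized map the \emph{root transform}. It is inverted by rounding $\operatorname{sgn}(y)y^2/4$ to the nearest nonnegative integer, and neither map depends on $\lambda$. Squared Hellinger distance is subadditive over products. So independent $\Poi(\lambda_i)$ variables and independent $\mathcal N(2\sqrt{\lambda_i},1)$ variables can be converted into one another, coordinate by coordinate, with total variation error at most $C(\sum_i1/\lambda_i)^{1/2}$.

\subsection{Shuffled Gaussian Observations}

Fix a dimension $d$, a spacing $a>0$ and an offset $\mu_0\in\R$. For $i\in[d]$, let $\mu_i=\mu_0+ai$ and $\theta_i=\mu_i+\xi_i$, where $\xi$ is a standard Gaussian vector. Let $\gamma$ be an independent standard Gaussian vector. Define $O_s$ by applying an independent uniformly random permutation $\pi$ to the coordinates of $\sqrt s\,\theta+\gamma$.

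\begin{proposition}\label{prop:gauss}
There are absolute constants $a,C_2\ge1$ with the following property. Suppose $\delta=C_2/\sqrt d\le1$. For every $\mu_0$, and every $Z\in\R^d$ obtained from $O_1$ by a randomized map,
\[
D_{TV}\big((\theta,Z),(\theta,O_{1+\delta})\big)\ge0.9 .
\]
\end{proposition}

\begin{proof}
Let $p_s(y\mid\theta)$ and $p_s(y)$ be the conditional and marginal densities of $O_s$. Define the information density and its mean by
\[
\iota_s(\theta,y)=\log\frac{p_s(y\mid\theta)}{p_s(y)},\qquad \mathcal I(s)=\E\,\iota_s(\theta,O_s)=I(\theta;O_s).
\]
Throughout, $s\in[1,2]$.

\medskip\noindent\textbf{Step 1: The mean grows at rate $\Omega(d)$.}
Let $\eta$ be $\theta$ permuted by $\pi$. Then $O_s$ is $\sqrt s\,\eta$ plus standard Gaussian noise independent of $(\theta,\pi)$. In particular, $\mathcal I(s)=I(\eta;O_s)-I(\eta;O_s\mid\theta)$. By Fact~\ref{fact:immse},
\[
2\,\mathcal I'(s)=\E\norm{\eta-\E[\eta\mid O_s]}^2-\E\norm{\eta-\E[\eta\mid O_s,\theta]}^2 .
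\]
Revealing $\pi$ can only decrease the first term, and leaves $d$ independent Gaussian problems. So the first term is at least $d/(1+s)\ge d/3$.

To bound the second term, divide each coordinate of $O_s$ by $\sqrt s$ and round it to the nearest entry of $\theta$. For the coordinate generated by $\theta_i$, the error is at most $2|\gamma_i|$. It is zero unless $|\theta_l-\theta_i|\le2|\gamma_i|$ for some $l\ne i$, which requires $a|l-i|\le|\xi_i|+|\xi_l|+2|\gamma_i|$. By Markov's inequality for the square and a union bound over $l$, this has probability at most $C/a^2$. By Cauchy--Schwarz, the expected squared error is at most $C/a$ per coordinate. Fix $a$ so that this is at most $1/6$. Then $\mathcal I'(s)\ge d/12$, and
\begin{equation}\label{eq:gap}
\mathcal I(1+\delta)\ge\mathcal I(1)+3\tau,\qquad\text{where }\tau=\delta d/36=C_2\sqrt d/36 .
\end{equation}

\medskip\noindent\textbf{Step 2: The variance is $O(d)$.}
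Both densities are Gaussian mixtures, and we differentiate them. At $y=O_s$, the vectors $-\nabla_y\log p_s(y\mid\theta)$ and $-\nabla_y\log p_s(y)$ are conditional expectations of the permuted noise. Similarly, $\nabla_\theta\log p_s(y\mid\theta)=\sqrt s\,\E[\gamma\mid O_s,\theta]$. By Jensen's inequality, each of these three vectors has expected squared norm at most $2d$.

The function $\iota_s$ and the three norms are symmetric in the coordinates of $y$, so we may evaluate them at $y=\sqrt s\,\theta+\gamma$ instead. Thus $\iota_s(\theta,O_s)$ is a smooth function of the standard Gaussian vector $(\xi,\gamma)$. The chain rule and the Poincar\'e inequality give
\begin{equation}\label{eq:varinfo}
\Var\,\iota_s(\theta,O_s)\le Cd .
\end{equation}

\medskip\noindent\textbf{Step 3: The test.}
Let $E=\{(\theta,y):\iota_{1+\delta}(\theta,y)\ge\mathcal I(1)+2\tau\}$. By \eqref{eq:gap}, \eqref{eq:varinfo} and Chebyshev's inequality,
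\[
\Pr[(\theta,O_{1+\delta})\in E]\ge1-Cd/\tau^2 .
\]
Let $\theta'$ be a copy of $\theta$ that is independent of $(O_1,Z)$. For each fixed $y$ we have $\E e^{\iota_{1+\delta}(\theta',y)}=1$, so $\Pr[(\theta',Z)\in E]\le e^{-\mathcal I(1)-2\tau}$. The law of $(\theta,O_1,Z)$ has density $e^{\iota_1}$ with respect to that of $(\theta',O_1,Z)$. Therefore
\[
\Pr[(\theta,Z)\in E]\le\Pr[\iota_1(\theta,O_1)>\mathcal I(1)+\tau]+e^{\mathcal I(1)+\tau}\Pr[(\theta',Z)\in E]\le Cd/\tau^2+e^{-\tau}.
\]
For large enough $C_2$, the two probabilities of $E$ differ by at least $0.9$.
\end{proof}

\subsection{Reduction to Profile Amplification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $a$ and $C_2$ from Proposition~\ref{prop:gauss}, and set
\[
d=\Big\lfloor\min\big\{k,\,(n/(4a^2))^{1/3}\big\}\Big\rfloor,\qquad \delta=C_2/\sqrt d .
\]
Below, $o(1)$ refers to $\min\{n,k\}\to\infty$. In particular $\delta=o(1)$, and we assume $\delta\le1/2$. Note that $n^{5/6}\le\delta n\le C(n/\sqrt k+n^{5/6})$. It therefore suffices to rule out an $(n,m)$ profile amplifier $f$ for $\mathcal C_k$ with error $3/4$ and $m\ge(1+4\delta)n$. We show that such an $f$ would contradict Proposition~\ref{prop:gauss}.

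Let $\lambda_i=\theta_i^2/4$ and $\Lambda=\sum_i\lambda_i$. Our choice of $d$ ensures that $ad\le\frac12\sqrt{n/d}$. By continuity we can choose $\mu_0\ge0$ so that $\E\Lambda=(1+\delta)n$. The average of the $\mu_i^2$ is then between $3n/d$ and $6n/d$, so every $\mu_i$ lies in $[\sqrt{n/d},\,3\sqrt{n/d}]$, and $\Var\Lambda=O(n)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\min_i\theta_i\ge\tfrac12\sqrt{n/d}\qquad\text{and}\qquad|\Lambda-(1+\delta)n|\le\delta n/2 .
\end{equation}
On this event $\sum_i1/\lambda_i\le16d^2/n=o(1)$.

We now describe a randomized map from $O_1$ to $Z$. It uses neither $\theta$ nor $\pi$, but we analyze it conditionally on both, assuming \eqref{eq:good}. If a step cannot be carried out, the map returns $Z=0$. Let $D\in\mathcal C_k$ be the distribution on $[d]$ whose probabilities are the numbers $\lambda_i/\Lambda$, permuted by $\pi$.
\begin{enumerate}
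\item Apply the inverse root transform to each coordinate of $O_1$. Treat the results as counts of the symbols $1,\dots,d$, and list the resulting sample in random order. Up to error $o(1)$, this is a sequence of $M_0\sim\Poi(\Lambda)$ independent draws from $D$. By \eqref{eq:good}, $M_0\ge n$ with probability $1-o(1)$. Keeping the first $n$ draws gives, up to error $o(1)$, an independent pair $(M_0,X_n)$.
\item Apply the root transform to $M_0$, multiply by $\sqrt{1+\delta}$, and invert the transform to get $M_1$. Two Gaussians with the same mean and with variances $1$ and $1+\delta$ are $O(\delta)$ apart in total variation. So $M_1$ is within $o(1)$ of a $\Poi((1+\delta)\Lambda)$ variable independent of $X_n$. Since $(1+\delta)\Lambda\le(1+3.25\delta)n$, we have $M_1\le m$ with probability $1-o(1)$.
\item Compute $f(X_n)$, and keep a uniformly random subsample of size $M_1$. Subsampling acts on the profile alone. So the resulting profile is within $3/4+o(1)$ of the profile of independent $\Poi((1+\delta)\lambda_i)$ counts.
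\item List the counts in this profile, padded with zeros to length $d$. Apply the root transform to each, and shuffle the results to obtain $Z$.
\end{enumerate}
The conditional law of $Z$ is within $3/4+o(1)$ of $p_{1+\delta}(\cdot\mid\theta)$. Averaging over $\pi$ and $\theta$,
\[
D_{TV}\big((\theta,Z),(\theta,O_{1+\delta})\big)\le3/4+o(1).
\]
For sufficiently large $n$ and $k$, this contradicts Proposition~\ref{prop:gauss}.
\end{proof}

\end{document}
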